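\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Absorption of the origin by set-indexed and multiple sums in high dimensions}
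\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the convex hull of the $m$-fold partial sums of an
$n\times\dots\times n$ array of i.i.d.\ symmetric random vectors in
$\R^d$ contains the origin. For fixed $m$ and every such distribution
that does not charge linear hyperplanes, the critical dimension is
$(\log n)^m$ up to powers of $\log\log n$. No moments are assumed.
This follows from two distribution-free bounds for sums indexed by
general families of sets. For Gaussian summands the transition is
sharp and occurs at $\gamma_m(\log n)^m$, with a constant determined by
the $m$-variate Wiener spiral. For large $m$, unlike for $m=1$, the
constant depends on the distribution.
\end{abstract}

\section{Introduction}

A finite subset of $\R^d$ \emph{absorbs the origin} if its convex hull
contains $0$, that is, if no linear functional is strictly positive on
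it. Consider $n$ i.i.d.\ symmetric random vectors whose distribution
does not charge linear hyperplanes. Wendel~\cite{Wendel} showed that
their absorption probability is the same for all such distributions.
It drops from one to zero as $d$ passes $n/2$. Kabluchko, Vysotsky and
Zaporozhets~\cite{KVZ}, extending a theorem of Sparre
Andersen~\cite{SA}, proved the same invariance for the partial sums,
where the transition takes place at $d\sim\frac12\log n$. Bounds for
particular random walks had been found by Eldan~\cite{Eldan} and by
Tikhomirov and Youssef~\cite{TY}. For recent work on exact absorption
formulas see~\cite{K,KT}.

The high-dimensional geometry of multiple and set-indexed sums was
taken up by Jin, Marynych and Molchanov~\cite{JMM}. Under second moment
conditions they proved that the normalised range of an $m$-fold sum
converges, as a metric space, to the \emph{$m$-variate Wiener spiral}
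$\{\one_{[\bo,\bu]}:\bu\in[0,1]^m\}\subset L_2([0,1]^m)$, however $n$
and $d$ tend to infinity. This limit does not decide whether the range
absorbs the origin, because the sums over all small boxes collapse to
the origin in it. The method of~\cite{KVZ} does not apply either. It
rests on the fact that the indicators of a chain of sets span a Weyl
chamber, and boxes do not form a chain when $m\geq2$.

Here we prove that the critical dimension for $m$-fold sums lies between
\[
  c\Big(\frac{\log n}{\log\log n}\Big)^m
  \quad\text{and}\quad C(\log n)^m(\log\log n)^2
\]
for \emph{every} symmetric distribution that does not charge linear
hyperplanes, with $c$ and $C$ depending only on $m$. The summands may
have arbitrarily heavy tails and arbitrarily dependent coordinates.
Both bounds come from non-asymptotic estimates for general set-indexed
sums. For Gaussian summands we find a sharp transition at
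$\gamma_m(\log n)^m$, and for large $m$ we exhibit distributions with a
different constant. Thus, the exponent in the theorem of~\cite{KVZ}
remains distribution-free for several indices, while the constant in
general does not.

The closest multiparameter results known to us are Gaussian. Cs\'aki,
Khoshnevisan and Shi~\cite{CKS} showed that the two-parameter Brownian
sheet stays below $\eps$ with probability $\exp(-\Theta(\log^2\eps))$.
The risk bound of Fang, Guntuboyina and Sen~\cite{FGS} for entirely
monotone regression, combined with~\cite{ALMT}, excludes absorption by
Gaussian sums once $d$ exceeds $(\log n)^{3m/2}$ by a power of
$\log\log n$.

Section~\ref{sec:setup} contains the statements. The two general bounds
are proved in Sections~\ref{sec:abs} and~\ref{sec:sep}, the first by
counting sign patterns of self-normalised sums and the second by
constructing a separating functional from resolvents of a weighted
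sample covariance matrix. They are applied to boxes in
Section~\ref{sec:boxes}. Section~\ref{sec:const} deals with the constant.

\section{Setup and main results}\label{sec:setup}

Let $I$ be a finite set and let $X(i)$, $i\in I$, be independent copies
of a random vector $X$ in $\R^d$. For a family $\M$ of non-empty subsets
of $I$, put
\[
  S(A):=\sum_{i\in A}X(i),\qquad
  p(\M):=\Prob{0\in\conv\{S(A):A\in\M\}}.
\]
We use the following conditions.
\begin{itemize}
\item[(a)] The vectors $X$ and $-X$ have the same distribution.
\item[(b)] $\Prob{\langle X,\theta\rangle=0}=0$ for every $\theta\neq0$.
\end{itemize}
Under (b), any $d$ or fewer of the $X(i)$ are almost surely linearly
independent. Bold letters denote points of $\R^m$, and
$|\bu|:=u_1\cdots u_m$. Our two principal examples are instances of the
two schemes of~\cite{JMM}.

\medskip\noindent
\textbf{(MS):} For \emph{multiple sums}, $I=\{1,\dots,n\}^m$ and $\M$
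consists of the boxes $\{\mathbf{i}\in I:\mathbf{i}\leq\bk\}$,
$\bk\in I$, the order being componentwise.

\medskip\noindent
\textbf{(SI):} For \emph{set-indexed sums} over boxes, $I=\{1,\dots,n\}$
and $\M$ consists of all non-empty sets $\{i:U_i\in[\bo,\bu]\}$,
$\bu\in[0,1]^m$. The marks $U_i$ are i.i.d.\ uniform on $[0,1]^m$ and
independent of the summands.

\medskip
In both settings $p_n$ denotes the unconditional absorption
probability. The dimension $d$ and the distribution of $X$ may depend
on $n$ in an arbitrary way.

\begin{theorem}\label{thm:main}
For every $m\in\N$ there are $c_m,C_m>0$ such that the following holds
in both settings (MS) and (SI), as $n\to\infty$.
\begin{enumerate}
\item If (a) holds and $d\leq c_m(\log n/\log\log n)^m$, then $p_n\to1$.
\item If (a) and (b) hold and $d\geq C_m(\log n)^m(\log\log n)^2$, then
$p_n\to0$.
\end{enumerate}
\end{theorem}

This is a special case of the next result, which applies to arbitrary
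families of sets.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item Assume (a). Let $A_1,\dots,A_N\in\M$ have pairwise disjoint
subsets $B_k\subset A_k$ with $|A_k\setminus B_k|\leq\eta|A_k|$. If
$N\geq Cd$, then
\[
  p(\M)\geq1-160\eta d-e^{-N/2048}.
\]
\item Assume (a) and (b), and let $\M$ have VC dimension at most $V$.
Let $\emptyset\neq B_k\subset H_k\subset I$, $1\leq k\leq N$, be
brackets with $|H_k|\leq\kappa|B_k|$ such that every $A\in\M$ satisfies
$B_k\subset A\subset H_k$ for some $k$. If $t\geq2$ and
$d\geq C\kappa N(V+t)t$, then
\[
  p(\M)\leq5Ne^{-t}.
\]
\end{enumerate}
\end{theorem}

Neither bound involves the number of summands. The last result
concerns the exact position of the transition.

\begin{theorem}\label{thm:const}
In the (MS) setting, let $m$ be fixed and
$d/(\log n)^m\to\alpha\in[0,\infty)$.
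\begin{enumerate}
\item Let $X$ be standard Gaussian. Then $p_n\to1$ if $\alpha<\gamma_m$
and $p_n\to0$ if $\alpha>\gamma_m$, where $\gamma_m$ is defined
in~\eqref{eq:gamma}. With an absolute constant $C$,
\[
  \frac{4^{-m}}{2\pi}\leq\gamma_m\leq C\,4^{-m}m\log(2m).
\]
\item There are rotation invariant distributions, depending on $n$ and
satisfying (a) and (b), for which $p_n\to1$ if $\alpha<1/2$ and
$p_n\to0$ if $\alpha>1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By~\cite{KVZ}, $\gamma_1=1/2$, and for $m=1$ that paper gives more than
Theorems~\ref{thm:main} and~\ref{thm:const}. For all large $m$ we have
$\gamma_m<1/2$, so the two thresholds in Theorem~\ref{thm:const} differ.
We do not know whether the iterated logarithms in
Theorem~\ref{thm:main} can be removed for $m\geq2$.
\end{remark}

\section{Proof: Absorption}\label{sec:abs}

In this section we prove the first part of Theorem~\ref{thm:general}. Put
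\[
  \Sigma(A):=\sum_{i\in A}X(i)X(i)^\top,\qquad
  \sigma_k(\theta):=\big(\theta^\top\Sigma(B_k)\theta\big)^{1/2},\qquad
  R_k:=A_k\setminus B_k.
\]

\begin{lemma}\label{lem:rest}
For each $k$, with probability at least $1-10\eta d$,
\begin{equation}\label{eq:rest}
  |\langle S(R_k),\theta\rangle|\leq\sigma_k(\theta)/2
  \quad\text{for all }\theta\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma^+$ be the pseudoinverse of $\Sigma:=\Sigma(A_k)$ and
$\ell_i:=X(i)^\top\Sigma^+X(i)\in[0,1]$, $i\in A_k$. The $\ell_i$ are
exchangeable and sum to the rank of $\Sigma$. Changing the sign of one
summand does not change $\Sigma$, so (a) gives
\[
  \E\,S(R_k)^\top\Sigma^+S(R_k)=\E\sum_{i\in R_k}\ell_i\leq\eta d.
\]
By Markov's inequality, with probability at least $1-10\eta d$ we have
both $\sum_{i\in R_k}\ell_i\leq1/2$ and
$S(R_k)^\top\Sigma^+S(R_k)\leq1/8$. Every $x$ in the range of $\Sigma$
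satisfies
$\langle x,\theta\rangle^2\leq(x^\top\Sigma^+x)(\theta^\top\Sigma\theta)$.
Hence the first bound gives
$\theta^\top\Sigma\theta\leq2\sigma_k(\theta)^2$, and the second then
gives~\eqref{eq:rest}.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Z(\theta)$ be the number of $k$ such that
$\langle S(B_k),\theta\rangle\leq-\sigma_k(\theta)/2$. If $N\geq Cd$ and
$C$ is large enough, then $\min_\theta Z(\theta)\geq N/16$ with
probability at least $1-e^{-N/2048}$.
\end{lemma}

\begin{proof}
Given the summands up to sign, $\langle S(B_k),\theta\rangle$ is a
Rademacher sum with variance $\sigma_k(\theta)^2$ and fourth moment at
most $3\sigma_k(\theta)^4$. The Paley--Zygmund inequality and symmetry
yield $\E Z(\theta)\geq3N/32$ for every $\theta$.

The $N$ terms of $Z$ are independent processes. Their values are
determined by the signs of the $2N$ polynomials
$\langle S(B_k),\theta\rangle$ and
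$4\langle S(B_k),\theta\rangle^2-\sigma_k(\theta)^2$. For $2N\geq d$, any
$2N$ polynomials of degree at most two on $\R^d$ have at most
$(200N/d)^d$ sign patterns, see~\cite[Theorem~6.2.1]{Mat}. Let $Z'$ be an
independent copy of $Z$. By symmetrisation and the maximal inequality
for finitely many Rademacher sums,
\[
  \E\max_\theta\big(Z'(\theta)-Z(\theta)\big)
  \leq2\sqrt{2Nd\log(200N/d)}\leq N/64 .
\]
Therefore $\E\min_\theta Z(\theta)\geq5N/64$. Changing the summands in
one $B_k$ changes this minimum by at most one, and the bounded
differences inequality completes the proof.
\end{proof}

By Lemma~\ref{lem:rest} and Markov's inequality, \eqref{eq:rest} fails
for fewer than $N/16$ indices, except with probability at most
$160\eta d$. If the event of Lemma~\ref{lem:count} also occurs, then for
every $\theta$ there is $k$ with $\langle S(A_k),\theta\rangle\leq0$. The
origin is then absorbed. \qed

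\section{Proof: Separation}\label{sec:sep}

We turn to the second part of Theorem~\ref{thm:general}. For a Gaussian
walk, a separating functional can be sought among weighted sums of the
increments, as in~\cite{Eldan}. Our assumptions provide neither a
Euclidean structure nor a typical size of the sums. We therefore let
the sample define the Euclidean structure, and find the weights by a
maximality argument.

Put $\phi(x):=x/(1+x)$. This function is increasing and subadditive on
$[0,\infty)$, and $\phi(x)\leq x$. For a positive semidefinite matrix
$G$ let $\tau(x,G):=x^\top(\Id+G)^{-1}x$. This is decreasing in $G$ for
the semidefinite order $\preceq$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
  w\,\tau(x,G+wxx^\top)=\phi\big(w\,\tau(x,G)\big),\qquad w\geq0.
\end{equation}
For $\lambda\in[0,\infty)^N$ define
\begin{gather*}
  w_i:=\sum_{k=1}^N\lambda_k\one_{H_k}(i),\qquad
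  \Gamma:=\sum_{i\in I}w_iX(i)X(i)^\top,\qquad
  \Gamma_i:=\Gamma-w_iX(i)X(i)^\top,\\
  \tau_i:=\tau(X(i),\Gamma_i),\qquad
  T_k=T_k(\lambda):=\sum_{i\in B_k}\tau_i .
\end{gather*}
The main step is the following statement.

\begin{proposition}\label{prop:weights}
Assume (b) and put $K:=d/(240\kappa N)$. There is a deterministic
$\lambda\in[0,\infty)^N$ such that
\[
  \Prob{\lambda_kT_k<K}\leq4e^{-K},\qquad k=1,\dots,N.
\]
\end{proposition}

The variables $T_k$ need not be concentrated. We bound their lower
tails by expectations computed from a larger sample. The first lemma
is in the spirit of Talagrand's control by several points~\cite{Tal}.

\begin{lemma}\label{lem:double}
Let $F$ be a bounded Borel function on positive semidefinite matrices
such that $0\leq F(G)-F(G+yy^\top)\leq1$ for all $G$ and $y$. Let
$Y_1,\dots,Y_r$ be independent positive semidefinite matrices of rank
at most one, and let $(Y_j')$ be an independent copy of $(Y_j)$. Then
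\[
  \E\exp\Big(-F\Big(\sum_jY_j\Big)\Big)
  \leq\exp\Big(-\E F\Big(\sum_j(Y_j+Y_j')\Big)\Big).
\]
\end{lemma}

\begin{proof}
Let $h,h'$ be i.i.d.\ with values in $[0,1]$. Since $e^x\leq1+x+x^2$ for
$x\leq1$,
\[
  \log\E e^h\leq\E h+\Var h\leq\E h+\tfrac12\E|h-h'|=\E\max(h,h').
\]
Taking $h=F(G)-F(G+Y_j)$ for a fixed $G$, we obtain
\[
  \log\E e^{-F(G+Y_j)}\leq-\E\min\big(F(G+Y_j),F(G+Y_j')\big)
  \leq-\E F(G+Y_j+Y_j').
\]
The functions $F_j(G):=\E F(G+\sum_{l>j}(Y_l+Y_l'))$ satisfy the same
hypothesis as $F$. Hence $\E e^{-F_j(G+Y_j)}\leq e^{-F_{j-1}(G)}$. Apply
this for $j=r,\dots,1$.
\end{proof}

Write $\Gamma^{(r)}$ for a sum of $r$ independent copies of $\Gamma$.
With $X$ independent of $\Gamma^{(5)}$, put
\[
  M_k:=|B_k|\;\E\,\phi\big(\lambda_k\tau(X,\Gamma^{(5)})\big).
\]

\begin{lemma}\label{lem:tail}
For every $\lambda$ and $k$, we have
$\Prob{\lambda_kT_k\leq M_k/20}\leq3e^{-M_k/20}$.
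\end{lemma}

\begin{proof}
Enumerate $B_k$ as $\{1,\dots,b\}$ and put
$\psi(G):=\E\phi(\lambda_k\tau(X,G))$. Let $(X'(i))$ and $(X''(i))$ be
independent copies of the array, and let $\Gamma'$ and $\Gamma''$ be the
corresponding copies of $\Gamma$. For $i\in B_k$ define
\[
  G_i:=\Gamma_i+\sum_{j=1}^{i-1}w_jX'(j)X'(j)^\top,\quad
  Z_i:=\phi\big(\lambda_k\tau(X(i),G_i)\big),\quad
  Z_i':=\phi\big(\lambda_k\tau(X'(i),G_i)\big).
\]
Then $\Gamma_i\preceq G_i\preceq\Gamma+\Gamma'$. In particular,
$\sum_iZ_i\leq\lambda_kT_k$. We prove three exponential bounds.

First, exchange $X(j)$ and $X'(j)$ with probability $1/2$, independently
for $j\in B_k$. This preserves the joint distribution. The pair
$(Z_i,Z_i')$ is unaffected by the exchanges with $j<i$ and is transposed
by the exchange with $j=i$. Moreover,
$\frac12(e^{x/4-y}+e^{y/4-x})\leq1$ on $[0,1]^2$, as the left-hand side
is convex and the inequality holds at the vertices. Averaging over the
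exchanges in the order $j=1,\dots,b$ gives
\begin{equation}\label{eq:exp1}
  \E\exp\Big(\frac14\sum_iZ_i'-\sum_iZ_i\Big)\leq1.
\end{equation}

Second, given the whole array $(X(j))$ and $X'(1),\dots,X'(i-1)$, the
mean of $Z_i'$ is $\psi(G_i)$. Since $e^{-x}\leq1-x/2$ on $[0,1]$,
successive conditioning gives
$\E\exp\sum_i(\psi(G_i)/2-Z_i')\leq1$. As
$\psi(G_i)\geq\psi(\Gamma+\Gamma')$, it follows that
\begin{equation}\label{eq:exp2}
  \E\exp\Big(\frac b2\,\psi(\Gamma+\Gamma')-\sum_iZ_i'\Big)\leq1.
\end{equation}

Third, put $\Lambda:=\lambda_k\sum_{i\in B_k}X''(i)X''(i)^\top$ and
$F(G):=\E\tr\big(\Lambda(\Id+G+\Lambda)^{-1}\big)$. By~\eqref{eq:SM},
\[
  b\,\E\psi(G+\Lambda)\leq F(G)\leq b\,\psi(G).
\]
The function $F$ satisfies the hypothesis of Lemma~\ref{lem:double}.
Indeed, $P:=\Id+G+\Lambda$ satisfies $\Lambda\preceq P$, and so
\[
  \tr(\Lambda P^{-1})-\tr\big(\Lambda(P+yy^\top)^{-1}\big)
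  =\frac{y^\top P^{-1}\Lambda P^{-1}y}{1+y^\top P^{-1}y}\in[0,1].
\]
Since $w_i\geq\lambda_k$ on $B_k$, we have $\Lambda\preceq\Gamma''$, whence
$\E F(\Gamma^{(4)})\geq M_k$. Lemma~\ref{lem:double} now yields
\begin{equation}\label{eq:exp3}
  \E\exp\big(-b\,\psi(\Gamma+\Gamma')\big)\leq\E e^{-F(\Gamma^{(2)})}
  \leq e^{-\E F(\Gamma^{(4)})}\leq e^{-M_k}.
\end{equation}

By \eqref{eq:exp1}--\eqref{eq:exp3} and Markov's inequality, with
probability at least $1-3e^{-u}$,
\[
  \lambda_kT_k\geq\sum_iZ_i>\frac14\Big(\frac{M_k-u}{2}-u\Big)-u
  =\frac{M_k-11u}{8}.
\]
It remains to take $u=M_k/20$.
\end{proof}

\begin{lemma}\label{lem:budget}
For every $\lambda$, we have
$\E\tr\big(\Gamma(\Id+\Gamma)^{-1}\big)\leq6\kappa\sum_kM_k$.
\end{lemma}

\begin{proof}
The function $G\mapsto\tr(G(\Id+G)^{-1})=d-\tr(\Id+G)^{-1}$ is
increasing. We may therefore replace $\Gamma$ by $\Gamma+\Gamma^{(5)}$,
with independent terms. The six copies of $\Gamma$ contribute equally,
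so by~\eqref{eq:SM} the left-hand side is at most
\[
  6\sum_{i\in I}\E\phi\big(w_i\tau(X(i),\Gamma_i+\Gamma^{(5)})\big)
  \leq6\sum_{i\in I}\E\phi\big(w_i\tau(X,\Gamma^{(5)})\big)
  \leq6\sum_k\frac{|H_k|}{|B_k|}M_k .
\]
The last step uses the subadditivity of $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
We may assume that $q:=4e^{-K}<1$. Consider
\[
  \mathcal U:=\big\{\lambda\in[0,\infty)^N:
  \Prob{\lambda_kT_k(\lambda)\leq K}\geq q\text{ for all }k\big\}.
\]
This set contains $0$. It is closed by Fatou's lemma, because $T_k$ is
continuous in $\lambda$.

We claim that $\mathcal U$ is bounded. Otherwise it contains a sequence
along which $\lambda_k\to\infty$ for all $k$ in a non-empty set $J$, while
the other coordinates stay bounded. Let $H:=\bigcup_{k\in J}H_k$. The
weights $w_j$ with $j\notin H$ stay bounded.

Suppose that $|H|\leq d$, and fix $k\in J$ and $i\in B_k$. By (b), almost
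surely there is $\theta$ with $\langle X(i),\theta\rangle=1$ which is
orthogonal to all $X(j)$, $j\in H\setminus\{i\}$. By the Cauchy--Schwarz
inequality,
\[
  1/\tau_i\leq\theta^\top(\Id+\Gamma_i)\theta
  =\|\theta\|_2^2+\sum_{j\notin H}w_j\langle X(j),\theta\rangle^2,
\]
and the right-hand side stays bounded. Hence $\lambda_kT_k\to\infty$
almost surely, which is impossible in $\mathcal U$.

Suppose that $|H|>d$. By (b), all eigenvalues of $\Gamma$ tend to
infinity almost surely, so eventually
$\E\tr(\Gamma(\Id+\Gamma)^{-1})\geq d/2$. Lemma~\ref{lem:budget} gives $k$
with $M_k\geq d/(12\kappa N)=20K$. By Lemma~\ref{lem:tail},
$\Prob{\lambda_kT_k\leq K}\leq3e^{-K}<q$, which is again impossible.

Thus $\mathcal U$ is compact. Choose $\lambda\in\mathcal U$ with the
largest sum of coordinates, and fix $k$. For $\eps>0$, the point
$\lambda+\eps e_k$ lies outside $\mathcal U$. Increasing $\lambda_k$ cannot
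increase $\lambda_lT_l$ for $l\neq k$, so it is the $k$-th condition that
fails:
\[
  \Prob{(\lambda_k+\eps)T_k(\lambda+\eps e_k)\leq K}<q.
\]
Letting $\eps\downarrow0$ and using Fatou's lemma, we get
$\Prob{\lambda_kT_k<K}\leq q$.
\end{proof}

We also need a standard estimate for Rademacher chaos. In the rest of
this section $C_1,C_2$ are absolute constants.

\begin{lemma}\label{lem:chaos}
Let $\mathcal A$ be a family of subsets of $H\subset I$ of VC dimension
at most $V$, let $(\eps_i)_{i\in I}$ be independent random signs, and let
$b_{ji}$ be real numbers with $b_{jj}=0$. For $t\geq2$,
\[
  \Big\|\max_{A\in\mathcal A}\Big|\sum_{j\in A}\sum_{i\in I}
  \eps_j\eps_ib_{ji}\Big|\Big\|_{L_t}
  \leq C_1\sqrt{(V+t)t}\,\Big(\sum_{j\in H}\sum_{i\in I}b_{ji}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By the decoupling inequality~\cite[Theorem~3.1.1]{dlPG}, we may replace
$\eps_i$ by independent signs $\eps_i'$ at the cost of an absolute
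factor. Condition on $z_j:=\sum_i\eps_i'b_{ji}$, $j\in H$. For every
probability measure, the $L_2$ covering numbers of $\mathcal A$ at radius
$r<1$ are at most $(C_2/r)^{2V+2}$, see~\cite[Theorem~2.6.4]{vdVW}. We use
the measure with weights proportional to $z_j^2$. Dudley's entropy bound
and the bounded differences inequality then show that
$\max_A|\sum_{j\in A}\eps_jz_j|$ has conditional $L_t$-norm at most a
constant times $\sqrt{V+t}\,\|z\|_2$. Finally, the inequalities of
Minkowski and Khintchine give
\[
  \big\|\,\|z\|_2\big\|_{L_t}^2\leq\sum_{j\in H}\|z_j\|_{L_t}^2
  \leq t\sum_{j\in H}\sum_{i\in I}b_{ji}^2.\qedhere
\]
\end{proof}

We now construct the separating functional. The passage from the
weights $\lambda$ to the amplitudes $s$ below is borrowed from the
uplink--downlink duality of beamforming~\cite{RLT}. The monotonicity used
for Proposition~\ref{prop:weights} is familiar in the same
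field~\cite{Yates}.

By (a), we may write $X(i)=\eps_ix_i$, where the $x_i$ are independent
copies of $X$ and the $\eps_i$ are independent random signs. The
quantities $\Gamma_i$, $\tau_i$ and $T_k$ depend only on $(x_i)$. Take
$\lambda$ from Proposition~\ref{prop:weights}. Except with probability
$4Ne^{-K}$, we have $\lambda_kT_k\geq K$ for all $k$. Fix such $(x_i)$; in
particular, all $\lambda_k$ and $T_k$ are positive. The vectors
$\theta_i:=(\Id+\Gamma_i)^{-1}x_i$ satisfy
\begin{equation}\label{eq:beam}
  \langle x_i,\theta_i\rangle=\tau_i,\qquad
  \sum_{j\neq i}w_j\langle x_j,\theta_i\rangle^2
  =\theta_i^\top\Gamma_i\theta_i\leq\tau_i .
\end{equation}
Define a non-negative $N\times N$ matrix $Q$ by
\[
  Q_{kl}:=T_l^{-2}\sum_{i\in B_l}\ \sum_{j\in H_k\setminus\{i\}}
  \langle x_j,\theta_i\rangle^2 .
\]
By~\eqref{eq:beam}, $\sum_k\lambda_kQ_{kl}\leq1/T_l\leq\lambda_l/K$.
Consequently the series $s:=\sum_{r\geq0}(KQ/2)^r(1,\dots,1)^\top$
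converges, and
\[
  s_k\geq1,\qquad (Qs)_k\leq2s_k/K,\qquad k=1,\dots,N.
\]
Put
\[
  a_i:=\Big(\sum_{l=1}^Ns_lT_l^{-2}\one_{B_l}(i)\Big)^{1/2},\qquad
  \theta:=\sum_{i\in I}\eps_ia_i\theta_i,\qquad
  b_{ji}:=a_i\langle x_j,\theta_i\rangle\one_{i\neq j}.
\]
If $B_k\subset A\subset H_k$, then
\[
  \langle S(A),\theta\rangle
  =\sum_{i\in A}a_i\tau_i+\sum_{j\in A}\sum_{i\in I}\eps_j\eps_ib_{ji}.
\]
The first sum has non-negative terms and $a_i\geq\sqrt{s_k}/T_k$ on $B_k$,
so this sum is at least $\sqrt{s_k}$. The coefficients of the second sum
satisfy
\[
  \sum_{j\in H_k}\sum_{i\in I}b_{ji}^2=(Qs)_k\leq2s_k/K.
\]
By Lemma~\ref{lem:chaos} and Markov's inequality, the conditional
probability that $\langle S(A),\theta\rangle\leq0$ for some $A\in\M$ in the
$k$-th bracket is at most $\big(C_1\sqrt{2(V+t)t/K}\big)^t$. If the
constant $C$ in Theorem~\ref{thm:general} is large enough, this is at most
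$e^{-t}$, and also $K\geq t$. Hence
$p(\M)\leq4Ne^{-K}+Ne^{-t}\leq5Ne^{-t}$. \qed

\section{Proof: Multiple and set-indexed sums over boxes}\label{sec:boxes}

We deduce Theorem~\ref{thm:main}. In the (SI) setting,
Theorem~\ref{thm:general} is applied conditionally on the marks. All
implicit constants depend only on $m$.

For the first part, put $b:=\lceil(\log n)^{m+1}\rceil$ and
$L:=\lfloor\log n/(2m\log b)\rfloor$. Let $\br$ range over
$\{1,\dots,L\}^m$, so that $N=L^m$. In the (MS) setting take
\[
  A_\br:=\prod_{s=1}^m\{1,\dots,b^{r_s}\},\qquad
  B_\br:=\prod_{s=1}^m\{b^{r_s-1}+1,\dots,b^{r_s}\}.
\]
The $B_\br$ are disjoint, and $\eta=m/b$ is admissible. In the (SI)
setting let $A_\br$ and $B_\br$ index the marks in $\prod_s[0,b^{-r_s}]$
and $\prod_s(b^{-r_s-1},b^{-r_s}]$, respectively. The former boxes have
volume at least $n^{-1/2}$. By Chernoff's bound, $\eta=4m/b$ is admissible
with probability tending to one. In both cases $\eta d\to0$ and
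$N\to\infty$, while $N\geq Cd$ if $c_m$ is small. Thus $p_n\to1$.

For the second part, recall that anchored boxes have VC dimension at
most $m$. In the (MS) setting use the brackets
\[
  \prod_{s=1}^m\{1,\dots,2^{r_s}\}\subset
  \prod_{s=1}^m\{1,\dots,\min(2^{r_s+1},n)\},\qquad0\leq r_s\leq\log_2n.
\]
There are $O((\log n)^m)$ of them, and $\kappa=2^m$.

In the (SI) setting, each anchored box of positive volume lies between
$\frac12D_\br$ and $D_\br:=\prod_s[0,2^{-r_s}]$ for some non-negative
integers $r_s$. Put $v:=\sqrt{\log n}/n$. There are $O((\log n)^m)$ boxes
$D_\br$ of volume at least $v$. By Chernoff's bound, with probability
tending to one, the numbers of marks in all these $D_\br$ and
$\frac12D_\br$ are within a factor two of their means. They then define
brackets with $\kappa=2^{m+2}$. The remaining anchored boxes lie in
$\{\bu\in[0,1]^m:|\bu|\leq v\}$. This set has volume
$O(v(\log n)^{m-1})$, so it contains at most $(\log n)^m$ marks with
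probability tending to one. Replace the remaining members of $\M$ by
the singletons of these marks, each of which forms its own bracket. A
functional that is positive on the new family of sums is positive on the
old one. The new family has VC dimension at most $m+2$.

In both settings $N=O((\log n)^m)$. Theorem~\ref{thm:general} with
$t=(m+1)\log\log n$ gives $p_n\to0$. \qed

\section{Proof: The constant}\label{sec:const}

We begin with the first part of Theorem~\ref{thm:const}. Let
$\mathcal C_n\subset\R^I$ be the convex cone spanned by $\one_A$, $A\in\M$.
Its \emph{statistical dimension} $\delta_n$ is the mean squared distance
from a standard Gaussian vector to the polar cone
$\{z:\sum_{i\in A}z_i\leq0\text{ for all }A\in\M\}$. Absorption means that
the kernel of the Gaussian matrix with columns $X(i)$ meets
$\mathcal C_n\setminus\{0\}$. This kernel is a uniformly distributed
subspace of codimension $d$. By~\cite[Theorems~6.1 and~7.1]{ALMT}, for
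$x\geq0$ the quantity
\[
  4\exp\Big(-\frac{x^2}{8(\delta_n+x)}\Big)
\]
bounds $p_n$ if $d\geq\delta_n+x$, and bounds $1-p_n$ if
$d\leq\delta_n-x$. It therefore suffices to prove that
$\delta_n/(\log n)^m$ converges and to estimate the limit.

Let $W$ be the Brownian sheet on $\R_+^m$. Call $h\in L_2(\R_+^m)$
\emph{admissible} for $E\subset(0,\infty)^m$ if
\[
  \int_{[\bo,\bu]}h\geq W(\bu)\quad\text{for all }\bu\in E.
\]
For finite $E$, let $h_E$ be the admissible function of least norm. It is
non-negative, since $|h_E|$ is admissible too. Put $D(E):=\E\|h_E\|_2^2$.
This is the statistical dimension of the cone spanned by the points
$\one_{[\bo,\bu]}$, $\bu\in E$, of the Wiener spiral on $\R_+^m$. For
infinite $E$, let $D(E)$ be the supremum over finite subsets. Averaging
$h$ over unit cells shows that $\delta_n=D(I)$.

The function $D$ is increasing, and by Brownian scaling it is invariant
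under dilations of the individual coordinates. It is also subadditive,
because $(h_E^2+h_{E'}^2)^{1/2}$ is admissible for $E\cup E'$.

Put $\Delta(T):=D([1,e^T]^m)$. Let $f$ equal $1$ on $[0,1]$,
$1/(2\sqrt x)$ on $(1,e^T]$, and $0$ elsewhere. Then
$\int_0^uf=\sqrt u$ for $1\leq u\leq e^T$, and $\|f\|_2^2=1+T/4$. With
$\zeta_T:=\sup\{|W(\bu)|/|\bu|^{1/2}:\bu\in[1,e^T]^m\}$, the function
$\zeta_Tf^{\otimes m}$ is admissible for $[1,e^T]^m$. Hence
\begin{equation}\label{eq:Delta}
  \Delta(T)\leq(1+T/4)^m\,\E\zeta_T^2<\infty.
\end{equation}
Subadditivity and invariance give
$\Delta(T')\leq\lceil T'/T\rceil^m\Delta(T)$. Therefore the following
limit exists:
\begin{equation}\label{eq:gamma}
  \gamma_m:=\lim_{T\to\infty}\frac{\Delta(T)}{T^m}
  =\inf_{T>0}\frac{\Delta(T)}{T^m}.
\end{equation}

Clearly $\delta_n\leq\Delta(\log n)$. For the converse, fix $q\geq1$ and
cover $[q,n]^m$ by $\lceil\log(n/q)\rceil^m$ blocks $[\bv,e\bv]$ with all
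$v_s\geq q$. Let $\xi_\bv$ be the supremum of
$|W(\bu)-W(\lfloor\bu\rfloor)|$ over such a block. By scaling,
\[
  \frac{\E\xi_\bv^2}{|\bv|}\leq\omega(q):=\E\sup\big\{|W(\bu)-W(\bu')|^2:
  \bu,\bu'\in[0,e]^m,\ \|\bu-\bu'\|_\infty\leq1/q\big\},
\]
and $\omega(q)\to0$ as $q\to\infty$ by dominated convergence. The function
\[
  h_I+\Big(\sum_\bv\xi_\bv^2|\bv|^{-2}\one_{[\bo,\bv]}\Big)^{1/2}
\]
is admissible for $[q,n]^m$. Consequently,
\[
  \Delta(\log(n/q))^{1/2}\leq\delta_n^{1/2}
  +\big(\omega(q)\lceil\log(n/q)\rceil^m\big)^{1/2}.
\]
Letting $n\to\infty$ and then $q\to\infty$ proves that
$\delta_n/(\log n)^m\to\gamma_m$.

To bound $\gamma_m$ from above, take $T=4m$ in~\eqref{eq:Delta}, which
gives $\gamma_m\leq e\,4^{-m}\E\zeta_{4m}^2$. In the coordinates
$t_s=\log u_s$, the field $W(\bu)/|\bu|^{1/2}$ has covariance
$\exp(-\|\mathbf t-\mathbf t'\|_1/2)$. In its canonical metric,
$[0,4m]^m$ is covered by $\lceil4m^2/r^2\rceil^m$ balls of radius $r$.
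Dudley's bound and Gaussian concentration yield
$\E\zeta_{4m}^2\leq Cm\log(2m)$.

For the lower bound, let $g$ equal $\sqrt i-\sqrt{i-1}$ on $(i-1,i]$,
$1\leq i\leq n$, and $0$ elsewhere. Since $g$ is non-increasing,
$g^{\otimes m}=\sum_{\bk\in I}\nu_\bk\one_{[\bo,\bk]}$ almost everywhere,
with $\nu_\bk\geq0$. Also $\int_{[\bo,\bk]}g^{\otimes m}=|\bk|^{1/2}$. As
$h_I\geq0$,
\[
  \E\langle h_I,g^{\otimes m}\rangle
  \geq\sum_\bk\nu_\bk\,\E\max(W(\bk),0)
  =\sum_\bk\nu_\bk\Big(\frac{|\bk|}{2\pi}\Big)^{1/2}
  =\frac{\|g\|_2^{2m}}{\sqrt{2\pi}}.
\]
The Cauchy--Schwarz inequality gives
$2\pi\delta_n\geq\|g\|_2^{2m}\geq(\frac14\log n)^m$. This proves the first
part.

For the second part, let $X(i)=e^{\beta Y_i}G_i$, where the $Y_i$ are
uniform on $[0,1]$, the $G_i$ are standard Gaussian vectors, and all are
independent. Call $\bk\in I$ a \emph{record} if $Y_\bk$ is the largest
value in the box $A_\bk$ with corner $\bk$, and let $R$ be the number of
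records. The positions of the maxima of the boxes are exactly the
records. Fix $n$ and let $\beta\to\infty$. After a positive rescaling, each
$S(A)$ converges to the vector $G_\bk$ at the maximum of $A$. Almost
surely the origin is either outside the convex hull of these limits or
in its interior. By Wendel's formula~\cite{Wendel}, $p_n$ therefore
converges to $\Prob{\mathrm{Bin}(R-1,1/2)\geq d}$. Choose $\beta=\beta(n)$
so that the difference is at most $1/n$.

It remains to show that $R/(\log n)^m\to1$ in probability. We have
$\E R=\sum_\bk1/|\bk|\sim(\log n)^m$. The record events at two distinct
comparable points are independent. For incomparable points with boxes
$A$ and $B$, both events occur with probability
$(1/|A|+1/|B|)/|A\cup B|$, so their covariance is
\[
  \frac{|A\cap B|}{|A|\,|B|\,|A\cup B|}
  \leq\frac1{|A|}\cdot\frac{|A\cap B|}{|A|^{1/2}|B|^{3/2}}.
\]
Since $\sum_{j\geq1}\min(i,j)\,i^{-1/2}j^{-3/2}\leq4$, summing over $B$ and
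then over $A$ gives $\Var R\leq(1+4^m)\E R$. Chebyshev's inequality
completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp,
Living on the edge: phase transitions in convex programs with random
data, \emph{Inf. Inference} \textbf{3} (2014), 224--294.

\bibitem{CKS} E.~Cs\'aki, D.~Khoshnevisan and Z.~Shi, Boundary crossings
and the distribution function of the maximum of Brownian sheet,
\emph{Stochastic Process. Appl.} \textbf{90} (2000), 1--18.

\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From
Dependence to Independence}, Springer, 1999.

\bibitem{Eldan} R.~Eldan, Extremal points of high-dimensional random
walks and mixing times of a Brownian motion on the sphere,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{50} (2014),
95--110.

\bibitem{FGS} B.~Fang, A.~Guntuboyina and B.~Sen, Multivariate extensions
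of isotonic regression and total variation denoising via entire
monotonicity and Hardy--Krause variation, \emph{Ann. Statist.}
\textbf{49} (2021), 769--792.

\bibitem{JMM} B.~Jin, A.~Marynych and I.~Molchanov, Set-indexed and
multiple sums in high dimensions, arXiv:2605.15783 (2026).

\bibitem{K} Z.~Kabluchko, Ornstein--Uhlenbeck spirals: absorption
probabilities and conic intrinsic volumes, arXiv:2610.37911 (2026).

\bibitem{KT} Z.~Kabluchko and A.~Tarasov, Absorption probabilities for
random convex hulls: distribution-freeness via the wall-crossing method,
arXiv:2608.16752 (2026).

\bibitem{KVZ} Z.~Kabluchko, V.~Vysotsky and D.~Zaporozhets, Convex hulls
of random walks, hyperplane arrangements, and Weyl chambers,
\emph{Geom. Funct. Anal.} \textbf{27} (2017), 880--918.

\bibitem{Mat} J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry},
Springer, 2002.

\bibitem{RLT} F.~Rashid-Farrokhi, K.~J.~R. Liu and L.~Tassiulas, Transmit
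beamforming and power control for cellular wireless systems,
\emph{IEEE J. Sel. Areas Commun.} \textbf{16} (1998), 1437--1450.

\bibitem{SA} E.~Sparre Andersen, On the number of positive sums of random
variables, \emph{Skand. Aktuarietidskr.} \textbf{32} (1949), 27--36.

\bibitem{Tal} M.~Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, \emph{Publ. Math. IH\'ES} \textbf{81}
(1995), 73--205.

\bibitem{TY} K.~Tikhomirov and P.~Youssef, When does a discrete-time
random walk in $\R^n$ absorb the origin into its convex hull?,
\emph{Ann. Probab.} \textbf{45} (2017), 965--1002.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak
Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wendel} J.~G. Wendel, A problem in geometric probability,
\emph{Math. Scand.} \textbf{11} (1962), 109--111.

\bibitem{Yates} R.~D. Yates, A framework for uplink power control in
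cellular radio systems, \emph{IEEE J. Sel. Areas Commun.} \textbf{13}
(1995), 1341--1347.

\end{thebibliography}

\end{document}
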